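\documentclass{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bn}{\mathbf n}
\newcommand{\be}{\mathbf e}
\newcommand{\bq}{\mathbf q}
\newcommand{\bz}{\mathbf z}
\DeclareMathOperator{\sgn}{sgn}

\title{Staggered discontinuous Galerkin methods on unstructured meshes:\\ spectral analysis, preconditioning and convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the staggered discontinuous Galerkin methods of Tavelli and Dumbser for incompressible flow, the pressure is a polynomial of degree $p$ on each simplex, the velocity is a single, possibly mapped, polynomial on each cell of a face-based dual mesh, and the pressure is not stabilized. We extend the spectral analysis of the pressure matrix from Cartesian grids to shape-regular unstructured meshes in dimension $d\ge2$.

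We prove that this matrix is spectrally equivalent to the broken Laplacian, with constants that depend on $p$ but not on the mesh size, in three cases. The first is every degree and every dimension, after the vertices are suitably displaced by an arbitrarily small fixed fraction of the local mesh size. The second is every degree for the two-dimensional method, on the uniform refinement of any triangulation with uniformly convex dual cells. The third is every mesh with such dual cells, for $p\le5$ if $d=2$ and $p\le2$ if $d\ge3$. In these cases we obtain an optimal preconditioner and, on quasi-uniform meshes with $N$ unknowns, a condition number of exact order $N^{2/d}$. For the two-dimensional Stokes problem we prove optimal convergence of the velocity, and of the pressure projected onto the dual mesh, in every degree and on every quasi-uniform mesh with uniformly convex dual cells.
\end{abstract}

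\section{Introduction}

The velocity $\bu$ and the pressure $P$ of an incompressible fluid with viscosity $\nu$ obey the Navier--Stokes equations
\begin{equation}\label{NS}
\nabla\cdot\bu=0,\qquad \partial_t\bu+\nabla\cdot(\bu\otimes\bu)+\nabla P=\nu\Delta\bu .
\end{equation}
A semi-implicit scheme for \eqref{NS} solves a discrete Poisson problem for the pressure at each time step. The matrix $K_N$ of that problem governs both the cost and the stability of the scheme.

Staggered discontinuous Galerkin (DG) methods give, at any order, a symmetric matrix $K_N$ that couples only neighbouring elements. They have been developed on triangles \cite{TD14}, on tetrahedra \cite{TD16} and on Cartesian grids \cite{FD16}, and extended to compressible flow \cite{TD17}. Dumbser, Fambri, Furci, Mazza, Serra-Capizzano and Tavelli \cite{source} studied the Cartesian case through its block Toeplitz symbol. From the symbol for degree $p=2$ and dimension $d=2$ they derived the forecast $\kappa(K_N)\approx cN^{2/d}$. They left unstructured meshes for future work.

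On unstructured meshes $K_N$ is known to be positive semidefinite, and definite under suitable boundary conditions \cite{TD14}. We know of no lower bound that is uniform in the mesh size, and of no error estimate. Such a bound cannot be taken for granted. On a uniform periodic Cartesian grid with $p=1$, the sawtooth that equals $x-x_i$ on the cells centred at abscissa $x_i$ is a null vector, because the midpoint rule is exact for linear functions. The related scheme in \cite{MSST} penalizes pressure jumps to suppress oscillations, and the stability of low order schemes on diamond cells is known to depend on the mesh \cite{BKN}. The stability theory of the staggered methods in \cite{CE,KCL} does not apply either. There the unknowns are separate polynomials on the sub-simplices, whereas here one velocity polynomial spans parts of two simplices.

The central question is whether $K_N$ is spectrally equivalent to the broken $H^1$ seminorm. For shape-regular meshes and fixed $p$, Theorem~\ref{main} gives a positive answer
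\begin{itemize}
\item for all $p$ and all $d\ge2$, after a suitable small displacement of the vertices;
\item for all $p$, for the method of \cite{TD14}, on uniformly refined triangulations with uniformly convex dual cells;
\item on all meshes with uniformly convex dual cells, if $d=2$, $p\le5$ or $d\ge3$, $p\le2$. This includes all the degrees tested in \cite{TD14}.
\end{itemize}
The equivalence yields an optimal preconditioner and, on quasi-uniform meshes, the forecast of \cite{source} (Theorem~\ref{cond}). In two dimensions convergence needs less than the full equivalence. We show that, in every degree, the discrete gradient controls the pressure on the edges of the dual mesh. This gives optimal Stokes error estimates, for the velocity and the projected pressure, on all quasi-uniform meshes with uniformly convex dual cells (Theorem~\ref{stokes}). We do not prove the full equivalence for all meshes and all degrees at once.

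Section~\ref{overview} recalls the method. Section~\ref{spectral} contains the spectral analysis, Section~\ref{conseq} draws the consequences for solvers and for convergence, and Section~\ref{final} lists what remains open.

\section{Overview}\label{overview}

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a connected Lipschitz polytope with a conforming simplicial mesh. The mesh is \emph{shape regular}: the diameter $h_T$ of each element $T$ is at most $\sigma$ times its inradius. The elements around a vertex are then bounded in number, comparable in size and connected through faces. The \emph{distance} between two elements is the least number of faces crossed in going from one to the other. The boundary faces are divided into a part $\Gamma_P$, where the pressure is prescribed, and walls.

Let $F$ be an interior face, with diameter $h_F$, shared by elements $T^\pm$ with barycentres $b^\pm$. Its \emph{dual cell} is
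\[
R_F=S^+\cup S^-,\qquad S^\pm=\operatorname{conv}(F,b^\pm).
\]
The unit normal $\bn_F$ points into $T^+$, and $t$ is the signed distance from the hyperplane of $F$, positive in $T^+$. A boundary face has only the element $T^+$, and $R_F=S^+$.

For an interior face with vertices $a_1,\dots,a_d$, the segment $b^+b^-$ meets the hyperplane of $F$ at a point
\begin{equation}\label{cross}
\vartheta b^++(1-\vartheta)b^-=\sum_{k=1}^d\gamma_ka_k,\qquad \sum_{k=1}^d\gamma_k=1 .
\end{equation}
Shape regularity keeps $\vartheta$ away from $0$ and $1$. The dual cells are \emph{uniformly convex} if
\begin{equation}\label{C}
\gamma_k\ge\gamma>0\quad\text{for all $k$ and all interior faces.}\tag{C}
\end{equation}
For example, every triangulation without obtuse angles satisfies \eqref{C} with $\gamma=1/3$.

Fix $p\ge1$. We write $\PP_p$ for the polynomials of total degree at most $p$, and $\QQ_p$ for those of degree at most $p$ in each variable. The pressure space $Q_h$ consists of the discontinuous piecewise $\PP_p$ functions on the simplices. The velocity space $V_h$ is discontinuous on the dual mesh, and there are two versions of it.
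\begin{itemize}
\item[(P)] Each component is in $\PP_p$ on each dual cell. For $d=3$ this is the choice of \cite{TD16}.
\item[(Q)] Here $d=2$. On an interior dual cell each component is a $\QQ_p$ function on a square, transported by the bilinear map. On a boundary cell it is in $\PP_p$. This is the choice of \cite{TD14}. With (Q) we always assume \eqref{C}, which makes the bilinear maps uniformly regular.
\end{itemize}

For $q\in Q_h$ put $q^\pm=q|_{T^\pm}$. Set $[q]=q^+-q^-$ on interior faces, $[q]=q^+$ on $\Gamma_P$ and $[q]=0$ on walls. With $\nabla_h$ the piecewise gradient, define
\begin{equation}\label{gdef}
g_F(q,\bv)=\int_{R_F}\nabla_hq\cdot\bv+\int_F[q]\,\bv\cdot\bn_F,\qquad g=\sum_Fg_F .
\end{equation}
All integrals are exact. If $F$ is an interior face or a wall, then for $\bv\in H^1(R_F)^d$
\begin{equation}\label{parts}
g_F(q,\bv)=\int_{\partial R_F}q\,\bv\cdot\bn-\int_{R_F}q\,\nabla\cdot\bv .
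\end{equation}
The discrete gradient $Gq\in V_h$ is given by $(Gq,\bv)=g(q,\bv)$ for all $\bv\in V_h$, and the discrete continuity equation is $g(q,\bu_h)=0$ for all $q\in Q_h$. Eliminating the velocity gives, up to the time step, the matrix $K_N$ with
\begin{equation}\label{KN}
\bq^\top K_N\bq=\|Gq\|^2,\qquad N=\dim Q_h .
\end{equation}
Here $\bq$ holds the coefficients of $q$ in a basis mapped from a fixed basis on the reference simplex. We write $\|\cdot\|_X$ for the $L^2(X)$ norm and omit $X=\Omega$.

\section{Spectral analysis}\label{spectral}

\subsection{Problem setting}

Constants $c,C>0$ may depend on $d$, $p$, $\sigma$, and on $\gamma$ where \eqref{C} is assumed. They never depend on the mesh size. Let
\[
|q|_{1,h}^2=\sum_T\|\nabla q\|_T^2+\sum_Fh_F^{-1}\|[q]\|_F^2 .
\]
We seek the equivalence
\begin{equation}\label{E}
c\,|q|_{1,h}^2\le\bq^\top K_N\bq\le C\,|q|_{1,h}^2\qquad\text{for all }q\in Q_h .\tag{E}
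\end{equation}
By the minimax principle, \eqref{E} makes each eigenvalue of $K_N$ comparable with the corresponding eigenvalue of an interior penalty Laplacian. The upper bound follows from \eqref{gdef} and the inverse inequality $\|\bv\|_F\le Ch_F^{-1/2}\|\bv\|_{R_F}$. Only the lower bound is at issue.

\begin{Theorem}\label{main}
For any division of the boundary into $\Gamma_P$ and walls, the following hold.
\begin{enumerate}
\item[(i)] Let $d\ge2$, $p\ge1$ and $\varepsilon>0$. In any shape-regular mesh one can move each interior vertex, by at most $\varepsilon$ times the diameter of the smallest adjacent element, so that the new mesh is $2\sigma$-regular and satisfies \eqref{E}. The constant $c$ depends also on $\varepsilon$.
\item[(ii)] Let $d=2$ and $p\ge1$, with the velocity space {\rm(Q)}. Suppose that every triangle is within distance $L$ of two adjacent triangles whose union is a parallelogram. Then \eqref{E} holds, with $c$ depending also on $L$. This applies, with $L=0$, to the mesh obtained from any triangulation satisfying \eqref{C} by joining the midpoints of the edges in each triangle.
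\item[(iii)] If $d=2$ and $p\le5$, or $d\ge3$ and $p\le2$, then \eqref{E} holds on every shape-regular mesh satisfying \eqref{C}.
\end{enumerate}
\end{Theorem}

The space (Q) contains the space (P), and enlarging $V_h$ can only increase $\|Gq\|_{R_F}$. It is therefore enough to prove (i) and (iii) for (P).

\subsection{Background and definitions}

We first show that control of the pressure passes from an element to its neighbour.

\begin{Lemma}\label{transfer}
For every face $F$ and every $q\in Q_h$,
\[
\|\nabla q\|_{T^+}+h_F^{-1/2}\|[q]\|_F\le C\bigl(\|Gq\|_{R_F}+\|\nabla q\|_{T^-}\bigr).
\]
The last term is absent if $F$ is a boundary face.
\end{Lemma}

\begin{proof}
Extend $q^+$ as a polynomial and take $\bv=(t/h_F)\nabla q^+\in\PP_p^d$, which vanishes on $F$. Then
\[
\int_{S^+}\frac t{h_F}|\nabla q^+|^2=\int_{R_F}Gq\cdot\bv-\int_{S^-}\nabla q^-\cdot\bv .
\]
By equivalence of norms on polynomials, the left side is at least $c\|\nabla q\|_{T^+}^2$, and $\|\bv\|_{R_F}\le C\|\nabla q\|_{T^+}$. This bounds the gradient. For the jump, extend $[q]$ constantly along $\bn_F$ and take $\bv=[q]\bn_F$, for which $\|\bv\|_{R_F}\le Ch_F^{1/2}\|[q]\|_F$.
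\end{proof}

Starting at the boundary, Lemma~\ref{transfer} shows that $Gq=0$ forces $q$ to be constant. However, it loses a factor at each face, so the resulting lower bound is exponentially small in the number of layers of elements. We need places inside the mesh from which the estimate can start afresh. The following definition is in the spirit of Stenberg's macroelements \cite{Stenberg}.

\begin{Definition}
A \emph{patch} $\omega$ is a finite family of simplices connected through a specified set $\mathcal F(\omega)$ of faces. Each of these faces is shared by two of the simplices, which lie on opposite sides of it. For piecewise $\PP_p$ functions $q$ on $\omega$, let
\[
\theta(\omega)=\min_{q\text{ not constant}}\ \frac{\sum_{F\in\mathcal F(\omega)}\|Gq\|_{R_F}^2}{\sum_{T\in\omega}\|\nabla q\|_T^2+\sum_{F\in\mathcal F(\omega)}h_F^{-1}\|[q]\|_F^2}.
\]
Let $Z(\omega)$ be the space on which the numerator vanishes. The patch is \emph{rigid} if $Z(\omega)$ consists of the constants, that is, if $\theta(\omega)>0$.
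\end{Definition}

By Lemma~\ref{transfer}, a member of $Z(\omega)$ that is constant on one simplex is constant on $\omega$.

The number $\theta(\omega)$ is invariant under translations and dilations. It is the least eigenvalue of a definite pencil on the quotient by the constants, so it depends continuously on the vertices. Patches with a bounded number of simplices have finitely many combinatorial types. For each type, the $\sigma$-regular configurations, with or without \eqref{C}, form a compact set modulo translations and dilations. If all of them are rigid, then $\theta$ has a positive lower bound on that set.

\begin{Lemma}\label{criterion}
Suppose that every element is within distance $L$ of an element with a boundary face, or of a patch $\omega$ of at most $L$ elements with $\theta(\omega)\ge\theta_0>0$. Then \eqref{E} holds, with $c$ depending also on $L$ and $\theta_0$.
\end{Lemma}

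\begin{proof}
Apply Lemma~\ref{transfer} along a shortest path to $T$ from the boundary face or the patch. This bounds $\|\nabla q\|_T^2$ by $C\sum\|Gq\|_{R_F}^2$, where $F$ runs over the faces of the elements within distance $2L$ of $T$. Each face occurs for a bounded number of $T$, so $\|\nabla_hq\|\le C\|Gq\|$. Lemma~\ref{transfer} then bounds the jumps.
\end{proof}

\begin{Remark}
Patches of two elements do not suffice in general. For (P) with $d=2$, one dual cell imposes $(p+1)(p+2)$ equations on as many unknowns. By \eqref{parts}, the equation is void when $\bv$ is the curl of a polynomial vanishing on the four sides. The null space thus has dimension at least $(p-1)(p-2)/2$, which exceeds one for $p\ge4$.
\end{Remark}

\subsection{Generic meshes in every degree and dimension}

The next lemma says that a given nonconstant pressure can be prevented from continuing across a face by moving the opposite vertex.

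\begin{Lemma}\label{move}
Fix a simplex $T^-$, a face $F$ of it and a nonconstant $q^-\in\PP_p$. Let $\mathcal A$ be the set of points $b^+$ in $\{t>0\}$ for which some $q^+\in\PP_p$ gives $g_F(q,\bv)=0$ for all $\bv\in\PP_p^d$. Then $\mathcal A$ has empty interior.
\end{Lemma}

\begin{proof}
Use coordinates $(x,t)\in\mathbb R^{d-1}\times\mathbb R$. Suppose that $b_0$ is an interior point of $\mathcal A$, and let $S_0=\operatorname{conv}(F,b_0)$. Let $\mathcal O$ be the orthogonal complement of $\PP_{p-1}$ in $\PP_p$ for the inner product of $L^2(S_0)$. The restriction $\phi\mapsto\phi_0=\phi(\cdot,0)$ is injective on $\mathcal O$, because $\phi=t\psi\in\mathcal O$ implies $\int_{S_0}t\psi^2=0$. By a dimension count it maps $\mathcal O$ onto $\PP_p(\mathbb R^{d-1})$.

The maps $A(x,t)=(x+ts,\alpha t)$, with $s\in\mathbb R^{d-1}$ and $\alpha\in\mathbb R$, fix $F$ pointwise. For $(s,\alpha)$ near $(0,1)$ the apex of $S^+=A^{-1}S_0$ lies in $\mathcal A$. If $\phi\in\mathcal O$, then $\phi\circ A$ is orthogonal on $S^+$ to $\PP_{p-1}$, hence to every derivative of the corresponding $q^+$. Let $\tau$ be a vector tangent to $F$. The test field $(\phi\circ A)\tau$ gives
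\[
\int_{S^-}\partial_\tau q^-(x,t)\,\phi(x+ts,\alpha t)\,dx\,dt=0 .
\]
The left side is a polynomial in $(s,\alpha)$, so it vanishes identically. Put $\alpha=0$ and expand in $s$. We find that $\partial_\tau q^-$ is orthogonal on $S^-$ to all the functions
\begin{equation}\label{span}
t^{|\beta|}\,\partial^\beta\phi_0(x),\qquad \beta\text{ a multi-index},\quad\phi_0\in\PP_p(\mathbb R^{d-1}).
\end{equation}
Since $d\ge2$, these span $\PP_p$. Hence $\partial_\tau q^-=0$ for all tangent $\tau$. For each $b^+\in\mathcal A$, the test field $(\partial_\tau q^+)\tau$ now gives $\partial_\tau q^+=0$. Thus $[q]$ is constant on $F$.

Repeat the argument with the test field $(\phi\circ A)\bn_F$, taking only those $\phi$ for which $\int_F\phi_0=0$. The jump term then vanishes. The functions \eqref{span} with $|\beta|\ge1$ are unaffected by this restriction, and they span $t\,\PP_{p-1}$. Therefore $\int_{S^-}t(\partial_tq^-)^2=0$. So $q^-$ is constant, a contradiction.
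\end{proof}

\begin{Proposition}\label{generic}
Let $D=\dim\PP_p$ and let $\omega$ be a patch with at least $D+d$ vertices. Consider a ball of vertex positions, centred at the given one, in which no simplex degenerates. For almost every position in this ball the patch is rigid for {\rm(P)}.
\end{Proposition}

\begin{proof}
In monomial bases, the matrix entries of the forms $g_F$ are polynomials in the vertex coordinates. Rigidity means that some minor of a fixed order is nonzero. It is thus enough to find one rigid position in the ball.

Order the simplices as $T_1,T_2,\dots$, so that each $T_i$ with $i>1$ shares a face $F_i\in\mathcal F(\omega)$ with an earlier one. Let $Z_i$ be the null space of the patch formed by $T_1,\dots,T_i$ and $F_2,\dots,F_i$. Then $\dim Z_1=D$, and the restriction $Z_i\to Z_{i-1}$ is injective by Lemma~\ref{transfer}.

Each step adds at most one vertex, so at least $D-1$ steps add a new vertex. We choose the positions of these vertices in turn. Suppose that $\dim Z_{i-1}>1$ at such a step, and take a nonconstant $q\in Z_{i-1}$. It is nonconstant on every earlier simplex. Moving the new vertex moves the barycentre of $T_i$ over an open set and leaves the earlier simplices fixed. By Lemma~\ref{move}, an arbitrarily small displacement ensures that $q$ does not extend to a member of $Z_i$. Then $\dim Z_i<\dim Z_{i-1}$. At the end only the constants remain.
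\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(i)]
Choose a maximal family of patches of the mesh such that each has exactly $D+d$ vertices, all of them interior, and no two share a vertex. Such a patch has at most $\binom{D+d}{d+1}$ elements.

Starting from any element, grow a patch one neighbour at a time. Either it reaches a boundary vertex, or it reaches $D+d$ interior vertices and, by maximality, shares a vertex with a chosen patch. Hence every element is within a bounded distance of a chosen patch or of an element with a boundary face.

Fix a combinatorial type. Let $\mathcal X$ be the compact set of its $\sigma$-regular configurations with one vertex at the origin and largest element diameter one. Let $\xi$ be a random displacement of the vertices, uniform in a ball of radius $\delta$. We take $\delta$ so small that, after scaling back, the displacements obey the bound in (i) and leave a $2\sigma$-regular mesh. This is possible because the piecewise affine displacement field vanishes on $\partial\Omega$ and has Lipschitz constant $O(\delta)$. In case (Q) we also keep \eqref{C} with constant $\gamma/2$.

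By Proposition~\ref{generic}, the increasing sets
\[
U_m=\{X\in\mathcal X:\ \operatorname{Prob}(\theta(X+\xi)>1/m)>1/2\}
\]
cover $\mathcal X$. They are open, by continuity of $\theta$ and Fatou's lemma. So $U_m=\mathcal X$ for some $m$, and one $m$ serves for all the finitely many types. The chosen patches have no common vertices, so each can be displaced separately to achieve $\theta>1/m$. Lemma~\ref{criterion} completes the proof.
\end{proof}

The proof also shows how to find the displacement. Each random trial on a patch succeeds with probability above $1/2$, and is checked by an eigenvalue problem whose size does not depend on $N$.

\subsection{Refined triangulations in every degree}

The dual cell of two triangles forming a parallelogram is itself a parallelogram. For the space (Q), such a cell turns out to be rigid on its own.

\begin{Lemma}\label{square}
Let $u,r\in\PP_{p-1}$. If $w=u+r\sgn(x-y)$ is orthogonal to $\QQ_p$ on $(-1,1)^2$, then $w=0$.
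\end{Lemma}

The proof encodes the Legendre coefficients of $r\sgn(x-y)$ in a polynomial with a hidden symmetry. This was suggested by the transforms in \cite{Koornwinder,Zhang}, which send weighted polynomials to polynomials in the spectral variables. We use no result of those papers.

\begin{proof}
Splitting $w$ into even and odd parts under $(x,y)\mapsto(-x,-y)$, we may assume that $r$ contains only monomials of degrees $n,n-2,\dots$, where $n=p-1$ or $n=p-2$. It suffices to show that $r=0$, so let $n\ge0$. With $L_i$ the Legendre polynomials, put
\[
c_{ij}(r)=\int_{-1}^1\!\int_{-1}^1r\,\sgn(x-y)\,L_i(x)L_j(y)\,dx\,dy .
\]
By parity, $c_{ij}(r)=0$ unless $i+j\equiv n+1\pmod2$. Let
\[
J_n=\{-n-1,-n+1,\dots,n+1\},\qquad \pi_n(z)=\prod_{\zeta\in J_n}(z-\zeta).
\]

\emph{Step 1.} We claim that there is a polynomial $H(s,\delta)$, of degree at most $n$ in each variable, with
\begin{equation}\label{sym}
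H(s,\delta)=H(\delta,s)=H(-s,-\delta),
\end{equation}
such that, for all $i,j\ge0$ with $i+j\equiv n+1\pmod2$,
\begin{equation}\label{res}
c_{ij}(r)=\lim_{\epsilon\to0}\epsilon\,\mathcal R(i+j+1,\,i-j+\epsilon),\qquad
\mathcal R(s,\delta)=\frac{H(s,\delta)}{\pi_n(s)\pi_n(\delta)} .
\end{equation}
Note that $\pi_n(i+j+1)\ne0$ for these indices.

For $r=1$ and $n=0$, the identity
\[
\int_{-1}^1\sgn(x-y)L_j(y)\,dy=\frac{L_{j+1}(x)-L_{j-1}(x)}{j+1/2},\qquad L_{-1}=0,
\]
gives $c_{ij}(1)=\pm4/((i+j+1)^2-1)$ if $i-j=\pm1$, and zero otherwise. This is \eqref{res} with $H=8$.

Suppose that the claim holds for $r$ with index $n$. The Legendre recurrence gives
\[
(2i+1)\,c_{ij}(xr)=(i+1)\,c_{i+1,j}(r)+i\,c_{i-1,j}(r).
\]
Hence the coefficients of $xr$ are the limits \eqref{res} of
\[
\widetilde{\mathcal R}(s,\delta)=\frac{(s+\delta+1)\,\mathcal R(s+1,\delta+1)+(s+\delta-1)\,\mathcal R(s-1,\delta-1)}{2(s+\delta)} .
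\]
This includes $i=0$, where the factor $s+\delta-1$ tends to zero and the pole it multiplies is at most simple.

Write $s=\alpha+\beta$ and $\delta=\alpha-\beta$. Condition \eqref{sym} says that $\mathcal R$ is even in $\alpha$ and in $\beta$. The numerator of $\widetilde{\mathcal R}$ is then odd in $\alpha$ and even in $\beta$. Since $\pi_n(z\pm1)$ divides $\pi_{n+1}(z)$, multiplying this numerator by $\pi_{n+1}(s)\pi_{n+1}(\delta)$ gives a polynomial with the same parities and of degree at most $n+2$ in each of $s,\delta$. Being odd in $\alpha$, it is divisible by $s+\delta=2\alpha$. The quotient satisfies \eqref{sym} and has degree at most $n+1$ in each variable. This proves the claim for $xr$ with index $n+1$.

Multiplication by $y$ is treated in the same way, with $\alpha$ and $\beta$ interchanged. Finally, $\pi_n$ divides $\pi_{n+2}$, so a representation with index $n$ gives one with index $n+2$. The claim follows by linearity.

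\emph{Step 2.} Let $\delta\in J_n$, $\delta\ge0$. Consider the indices with $i-j=\pm\delta$ and
\[
i+j\in\{2p-n-1,\ 2p-n+1,\ \dots,\ 2p-\delta\}.
\]
This list has $(n+3-\delta)/2$ members. For these indices $0\le i,j\le p$ and $i+j\ge p$. So $L_i(x)L_j(y)$ is orthogonal to both $w$ and $u$, and $c_{ij}(r)=0$. By \eqref{res} and \eqref{sym}, the polynomial $H(\cdot,\delta)$ vanishes at the $n+3-\delta$ points $\pm(i+j+1)$. All of them exceed $\delta$ in modulus.

We now show by induction on $\delta$ that $H(\cdot,\pm\delta)\equiv0$. Suppose that $H(\cdot,\delta')\equiv0$ for all $\delta'\in J_n$ with $|\delta'|<\delta$. Then $H(\delta',\delta)=H(\delta,\delta')=0$, which supplies at least $\delta-1$ further zeros of $H(\cdot,\delta)$. The total is at least $n+2$, and the degree is at most $n$. So $H(\cdot,\delta)\equiv0$, and $H(\cdot,-\delta)\equiv0$ by \eqref{sym}.

Thus $H$ vanishes on $n+2$ parallel lines, and $H=0$. All the coefficients $c_{ij}(r)$ vanish, and hence $r=0$.
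\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(ii)]
Let $\omega$ consist of two triangles forming a parallelogram, and let $q\in Z(\omega)$. The bilinear map of the dual cell is affine. The equations $g_F(q,\cdot)=0$ say that all distributional first derivatives of $q$ annihilate the scalar test space, and this is invariant under affine maps. So we may take $R_F=(-1,1)^2$ and $F=\{x=y\}$.

Tangential test fields do not see the jump. Lemma~\ref{square} therefore gives $(\partial_x+\partial_y)q^\pm=0$, that is, $q=f(x-y)$ for a piecewise polynomial $f$ on $(-2,2)$.

Take $\bv=(\psi(y),0)$ in \eqref{parts}, with $\psi\in\PP_p$. The polynomial $q(1,y)-q(-1,y)$ is orthogonal to $\PP_p$, hence zero. So $f$ has period $2$, and $\int_{-1}^1q\,dx=2\bar f$ is independent of $y$. Next take $\bv=((1+x)\psi(y),0)$. This gives $q(1,y)=\bar f$, so $f$ is constant.

Thus $\omega$ is rigid. By compactness $\theta(\omega)\ge c$, and Lemma~\ref{criterion} applies.

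After midpoint refinement, each corner triangle forms a parallelogram with the central one. The other interior dual cells are half-size copies of the coarse ones, so \eqref{C} is preserved.
\end{proof}

\subsection{A focus on the edges of the dual mesh}

In this subsection $d=2$, condition \eqref{C} holds, and $p$ is arbitrary. Only test fields in $\PP_p^2$ are used. For a triangle $T$ with barycentre $b$ and vertices $a_1,a_2,a_3$, let $\Sigma_T$ be the union of the three segments $[b,a_k]$.

\begin{Lemma}\label{spokes}
For every triangle $T$ and every $q\in Q_h$,
\[
\|q|_T-q(b)\|_{L^\infty(\Sigma_T)}\le C\sum_{F\subset\partial T}\|Gq\|_{R_F}.
\]
\end{Lemma}

\begin{proof}
If $T$ has a boundary edge, this follows from Lemma~\ref{transfer}. Otherwise put $f_k(s)=q|_T(b+s(a_k-b))$. Since $\sum_k(a_k-b)=0$,
\begin{equation}\label{kirch}
f_1'(0)+f_2'(0)+f_3'(0)=0 .
\end{equation}

Let $F=[a_1,a_2]$ and $T=T^+$. For $k=1,2$, let $\ell_k$ be the affine function that vanishes at $b^-$ and $a_k$ and equals one at $b$. By \eqref{cross}, $\ell_2(a_1)=\vartheta/\gamma_1$ and $\ell_1(a_2)=\vartheta/\gamma_2$. Hence the restriction of $\ell_1\ell_2$ to $[b,a_k]$ is
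\[
W_k(s)=(1-s)(1-s+s\vartheta/\gamma_k),
\]
which is positive on $[0,1)$.

Take $\bv=\operatorname{curl}(\ell_1\ell_2\chi)$ with $\chi\in\PP_{p-1}$. This field is divergence free, and its normal component vanishes on the two sides of $R_F$ through $b^-$. Use \eqref{parts} and integrate by parts along the other two sides. The end terms vanish at $a_1,a_2$ and cancel at $b$, so
\begin{equation}\label{twosides}
\pm g_F(q,\bv)=\int_0^1f_1'\chi_1W_1\,ds-\int_0^1f_2'\chi_2W_2\,ds .
\end{equation}
Here $\chi_k$ is the restriction of $\chi$ to $[b,a_k]$. Any two polynomials of degree at most $p-1$ with $\chi_1(0)=\chi_2(0)$ can occur.

Suppose that \eqref{twosides} vanishes for all $\chi$. The choice $\chi=1$ shows that $\int_0^1f_1'W_1$ and $\int_0^1f_2'W_2$ have a common value $\mu$. The choice $\chi_1=f_1'$, $\chi_2\equiv f_1'(0)$ and the symmetric choice give
\[
\int_0^1(f_k')^2W_k\,ds=\mu f_k'(0),\qquad k=1,2 .
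\]
If $\mu=0$, then $f_1'=f_2'=0$. If $\mu\ne0$, then neither $f_k'$ is the zero polynomial, so $f_1'(0)$ and $f_2'(0)$ are nonzero and have the same sign. If the same equations hold on the other two edges of $T$, then \eqref{kirch} excludes the second alternative, and all $f_k'$ vanish.

Thus the functionals \eqref{twosides} of the three edges define an injective linear map on the fixed finite-dimensional space of triples $(f_1',f_2',f_3')$ satisfying \eqref{kirch}. This map depends continuously on the ratios $\vartheta/\gamma_k$, which lie in a compact subset of $(0,\infty)$. It is therefore uniformly bounded below. For $\chi$ in the monomial basis of the affine coordinates with origin $b$ and axes $a_1-b$, $a_2-b$, we have $\|\bv\|_{R_F}\le C$ and so $|g_F(q,\bv)|\le C\|Gq\|_{R_F}$. The lemma follows.
\end{proof}

In any dimension, let $\Pi$ denote the $L^2$ projection onto the piecewise $\PP_{p-1}$ functions on the dual mesh.

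\begin{Lemma}\label{cell}
Let $F$ be an interior edge or a wall. Let $m_F$ be the sum of $\|Gq\|_{R_{F'}}$ over the edges $F'$ of the triangles adjacent to $F$, and let $c_F=q(b^+)$. Then
\[
\|q-c_F\|_{L^\infty(\partial R_F)}+\|\Pi q-c_F\|_{L^\infty(R_F)}\le Cm_F .
\]
\end{Lemma}

\begin{proof}
For a wall this follows from Lemma~\ref{transfer}. For an interior edge, take $\bv=\bn_F$ in \eqref{parts}. By Lemma~\ref{spokes},
\[
g_F(q,\bn_F)=h_F\bigl(q(b^+)-q(b^-)\bigr)+O(h_Fm_F).
\]
The left side is also $O(h_Fm_F)$. This bounds $q(b^+)-q(b^-)$, and hence the first term.

Next choose $\bv\in\PP_p^2$ with $\nabla\cdot\bv=\phi:=\Pi q-c_F$ and $\|\bv\|_{L^\infty(R_F)}\le Ch_F\|\phi\|_{L^\infty(R_F)}$. Applying \eqref{parts} to $q-c_F$ gives $\|\phi\|_{R_F}^2\le Ch_F^2m_F\|\phi\|_{L^\infty(R_F)}$. An inverse inequality bounds the second term.
\end{proof}

\subsection{Arbitrary meshes in low degree}

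\begin{proof}[Proof of Theorem~\ref{main}(iii)]
Let $T$ be an element such that no element within distance $2$ of it has a boundary face. Let $\mathcal F(\omega)$ consist of the faces of all these elements, and $\omega$ of the simplices adjacent to those faces. By compactness and Lemma~\ref{criterion}, it suffices to prove that every patch of this type satisfying \eqref{C} is rigid. Let $q\in Z(\omega)$. We must show that $q$ is constant on $T$.

\emph{The case $d=2$, $p\le5$.} By Lemmas~\ref{spokes} and~\ref{cell}, after subtracting a constant, $q$ vanishes on $\Sigma_{T'}$ for each $T'$ within distance $2$ of $T$. Moreover, $q$ is orthogonal to $\PP_{p-1}$ on $R_F$ for each edge $F$ of $T$ or of a neighbour of $T$.

On each such $T'$ put $x_k=\lambda_k-1/3$, where $\lambda_k$ are the barycentric coordinates. Since $q$ vanishes on the three medians,
\[
q=(x_1-x_2)(x_2-x_3)(x_3-x_1)\,(r_0+r_1+r_2),
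\]
where $r_j$ is homogeneous of degree $j$ and $r_j=0$ for $j>p-3$. For $p\le2$ we are done.

For $F=[a_1,a_2]$, parametrize each half of $R_F$ by
\[
(x_1,x_2,x_3)=\rho\,\bigl(\tfrac16+\tfrac z2,\ \tfrac16-\tfrac z2,\ -\tfrac13\bigr),\qquad 0<\rho<1,\quad|z|<1 .
\]
On each half, $t$ is a multiple of $1-\rho$, and the cubic factor equals $-\rho^3z(1-z^2)/4$. We use the fact that a function of $t$ with at most $m$ sign changes vanishes if it is orthogonal to $\PP_m$.

The integral of $q$ over the section of $R_F$ at height $t$ is orthogonal to $\PP_{p-1}$. On each half it is a positive function times $A_1+A_2\rho$, where $A_j$ is a fixed nonzero multiple of the coefficient of $z$ in $r_j|_F$. It has at most one sign change if $p=4$, and at most three if $p=5$. Hence it vanishes. So each $r_j|_F$, having degree at most two, is even in $z$, and $r_j$ is symmetric in $x_1,x_2$.

Applying this to all three edges, we find that on $T$ and on each of its neighbours
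\[
r_0+r_1+r_2=c_0+c_2(x_1^2+x_2^2+x_3^2).
\]
The constants depend on the triangle, and $c_2=0$ if $p\le4$.

Now let $F$ be an edge of $T$, and let $\xi$ be an affine function with $\xi(a_1)=1$ and $\xi(a_2)=-1$. On $S^\pm$ we have $\xi=\rho z+(1-\rho)\xi(b^\pm)$, and $q$ is odd in $z$. On each half, the section integral of $q\xi$ is therefore a negative function times $c_0+Bc_2\rho^2$, with a constant $B>0$. It is orthogonal to $\PP_{p-2}$. It has at most one sign change if $p=3$ or $4$, and at most three if $p=5$. So it vanishes, and $q=0$ on $T$.

\emph{The case $d\ge3$, $p\le2$.} Let $F$ be a face of $T=T^+$, let $\tau$ be tangent to $F$, and put $w^\pm=\partial_\tau q^\pm$. The function $w$ is orthogonal to $\PP_p$ on $R_F$. If $p=1$, the tests $1$ and $t$ give $w=0$, and we are done.

Let $p=2$. For a small affine function $\ell$, put $y_k=(1-\ell(a_k))^{-1}$ and $y_\pm=(1-\ell(b^\pm))^{-1}$. Put also $w_k^\pm=|S^\pm|w^\pm(a_k)$ and $w_0^\pm=|S^\pm|w^\pm(b^\pm)$. The classical Dirichlet--Feynman integral over a simplex gives
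\[
\int_{R_F}\frac{w}{(1-\ell)^{d+2}}=\frac{y_1\cdots y_d}{d+1}\,\Phi,\qquad
\Phi=\sum_\pm y_\pm\Bigl(w_0^\pm y_\pm+\sum_{k=1}^dw_k^\pm y_k\Bigr).
\]
Orthogonality to $\PP_2$ implies $\Phi=O(|\ell|^3)$.

First take $\ell(b^\pm)=0$. By \eqref{cross}, the values $\ell(a_k)$ are then subject only to $\sum\gamma_k\ell(a_k)=0$. The linear terms of $\Phi$ give $w_k^++w_k^-=\lambda\gamma_k$ for $k\ge1$ and some $\lambda$. The quadratic terms give $\lambda=0$, since all $\gamma_k>0$. The constant term then gives $w_0^++w_0^-=0$. For general $\ell$ we therefore have
\[
\Phi=(y_+-y_-)\Bigl(w_0^+(y_++y_-)+\sum_kw_k^+y_k\Bigr).
\]
The first factor has a nonzero linear part, so the second is $O(|\ell|^2)$. Its linear term gives
\[
w_0^+\bigl(\ell(b^+)+\ell(b^-)\bigr)+\sum_kw_k^+\ell(a_k)=0\qquad\text{for all affine }\ell .
\]
Up to a factor, \eqref{cross} is the only affine relation among these $d+2$ points. Hence
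\[
w^+(a_k)=-2\gamma_kw^+(b^+).
\]

Let $\tau$ be the direction of an edge of $T$. Since $d\ge3$, every vertex of $T$ lies in a face containing that edge. So every vertex value of the affine function $w^+$ is a negative multiple of its value at the barycentre. Averaging gives $w^+(b^+)=0$, and then $w^+=0$. Thus $q$ is constant on $T$.
\end{proof}

\section{Consequences for solvers and for convergence}\label{conseq}

From now on constants may also depend on $\Omega$, on $\Gamma_P$ and, where these are assumed, on the constants in \eqref{E} and in the quasi-uniformity of the mesh. We write $h=\max h_T$, and $A\simeq B$ for $cB\le A\le CB$.

\subsection{Conditioning and preconditioning}

Assume that $\Gamma_P$ has positive measure. Let $W_h\subset Q_h$ be the space of continuous piecewise linear functions vanishing on $\Gamma_P$. Let $E$ be the matrix of this inclusion and $A_1$ the usual stiffness matrix on $W_h$. Let $B_1$ be any symmetric matrix uniformly spectrally equivalent to $A_1^{-1}$, and let $D_N$ be the diagonal matrix with entries $h_T^{d-2}$ for the unknowns of $T$. Following the auxiliary space method \cite{Xu,DLVZ}, set
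\[
B_N=D_N^{-1}+EB_1E^\top .
\]

\begin{Theorem}\label{cond}
Suppose that \eqref{E} holds, as it does in each case of Theorem~\ref{main}. Then the eigenvalues of $B_NK_N$ lie in a fixed interval $[c,C]$. Hence preconditioned conjugate gradients reduce the energy error by a factor $\epsilon$ in $O(\log(2/\epsilon))$ steps, each costing $O(N)$ operations and one application of $B_1$. If the mesh is also quasi-uniform, then
\[
\lambda_{\min}(K_N)\simeq h^d,\qquad\lambda_{\max}(K_N)\simeq h^{d-2},\qquad\kappa(K_N)\simeq N^{2/d}.
\]
\end{Theorem}

\begin{proof}
The additive form of $B_N$ gives
\[
\bq^\top B_N^{-1}\bq=\min_{\bq=\mathbf r+E\mathbf y}\bigl(\mathbf r^\top D_N\mathbf r+\mathbf y^\top B_1^{-1}\mathbf y\bigr)
\simeq\min_{y\in W_h}\Bigl(\sum_Th_T^{-2}\|q-y\|_T^2+\|\nabla y\|^2\Bigr).
\]
By inverse inequalities the last expression is at least $c|q|_{1,h}^2$.

For the converse, set $y(a)=0$ at the vertices on $\overline{\Gamma}_P$. At every other vertex $a$, let $y(a)$ be one of the values of $q$ at $a$. The elements around $a$ are connected through faces. So on them $|q-y(a)|$ is at most $Ch_T^{1-d/2}$ times the local part of $|q|_{1,h}$. Summing shows that the minimum is at most $C|q|_{1,h}^2$. Together with \eqref{E}, this proves the first assertion.

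On a quasi-uniform mesh, $\|q\|^2\simeq h^d|\bq|^2$ and $N\simeq h^{-d}$. The broken Poincar\'e--Friedrichs inequality \cite{Brenner} and an inverse inequality give $c\|q\|\le|q|_{1,h}\le Ch^{-1}\|q\|$. The first bound is attained, up to a constant, by the interpolant of a fixed smooth function of compact support. The second is attained by a barycentric coordinate of one element, extended by zero.
\end{proof}

\subsection{Convergence for the Stokes problem}

Let the mesh be quasi-uniform and let the whole boundary be a wall. Consider
\[
-\Delta\bu+\nabla P=\mathbf f,\qquad\nabla\cdot\bu=0,\qquad\bu|_{\partial\Omega}=0,\qquad\int_\Omega P=0 .
\]
For the viscous term we use the symmetric interior penalty form $a_h$ on the dual mesh, with a fixed and sufficiently large penalty \cite{Arnold,DPE}. With $e$ running over the faces of the dual mesh, boundary faces included, let
\[
\|\bv\|_*^2=\sum_F\bigl(\|\nabla\bv\|_{R_F}^2+h^2|\bv|_{H^2(R_F)}^2\bigr)+h^{-1}\sum_e\|[\bv]\|_e^2 ,
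\]
where $[\bv]$ is the jump, or the trace on the boundary. We use three standard properties of $a_h$. It is bounded in $\|\cdot\|_*$ on piecewise $H^2$ fields, it is coercive on $V_h$, and $a_h(\bu,\bv)=-(\Delta\bu,\bv)$ for $\bu\in H^2\cap H_0^1$ and piecewise $H^2$ fields $\bv$.

The discrete problem is to find $\bu_h\in V_h$ and $P_h\in Q_h$ of mean zero such that
\begin{equation}\label{disc}
a_h(\bu_h,\bv)+g(P_h,\bv)=(\mathbf f,\bv),\qquad g(q,\bu_h)=0\qquad\text{for all }\bv\in V_h,\ q\in Q_h .
\end{equation}

\begin{Theorem}\label{stokes}
Let $p\ge1$ be arbitrary. Suppose that either
\begin{enumerate}
\item[(a)] $d=2$ and the mesh satisfies \eqref{C}, or
\item[(b)] $d\ge2$ and \eqref{E} holds.
\end{enumerate}
Then \eqref{disc} has a unique solution. If $\bu\in H^{p+1}$ and $P\in H^p$, and $M=|\bu|_{H^{p+1}}+|P|_{H^p}$, then
\[
\|\bu-\bu_h\|_*+\|P-\Pi P_h\|\le CMh^p .
\]
If the Stokes problem on $\Omega$ is $H^2\times H^1$ regular, then $\|\bu-\bu_h\|\le CMh^{p+1}$. In case {\rm(b)} the pair $(V_h,Q_h)$ is moreover uniformly inf-sup stable, and $\|P-P_h\|\le CMh^p$.
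\end{Theorem}

\begin{proof}
Let $X_h$ be the space of discretely divergence-free fields, that is, the orthogonal complement of $GQ_h$ in $V_h$. Coercivity determines $\bu_h\in X_h$, and then $GP_h$. By Lemma~\ref{transfer} the kernel of $G$ consists of the constants, so $P_h$ is unique.

\emph{Step 1: the basic estimate.} Let $\bz$ be piecewise $H^1$ on the dual mesh, with $\nabla\cdot\bz\in\PP_{p-1}$ on each dual cell. We claim that
\begin{equation}\label{key}
|g(q,\bz)|\le C\|Gq\|\bigl(\|\bz\|+h\|\nabla_h\bz\|\bigr)\qquad\text{for all }q\in Q_h .
\end{equation}
In case (b) this follows from \eqref{gdef}, the trace inequality and \eqref{E}, with no condition on the divergence. In case (a), \eqref{parts} gives
\[
g_F(q,\bz)=\int_{\partial R_F}(q-c_F)\,\bz\cdot\bn-\int_{R_F}(\Pi q-c_F)\,\nabla\cdot\bz .
\]
By Lemma~\ref{cell} and the trace inequality, the modulus of this is at most $Cm_F(\|\bz\|_{R_F}+h\|\nabla\bz\|_{R_F})$. Summing over $F$ proves \eqref{key}.

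\emph{Step 2: approximation from $X_h$.} Let $\bw\in H^{m+1}\cap H_0^1$ be divergence free, with $1\le m\le p$. Each dual cell is star-shaped with respect to a ball of radius at least $ch$. On each cell let $\bv$ be the averaged Taylor polynomial of $\bw$ of degree $m$ \cite{BS}. It is divergence free there, because the construction commutes with differentiation.

Let $Gr$ be the orthogonal projection of $\bv$ onto $GQ_h$. Since $g(r,\bw)=-(r,\nabla\cdot\bw)=0$, estimate \eqref{key} gives
\[
\|Gr\|^2=g(r,\bv-\bw)\le Ch^{m+1}|\bw|_{H^{m+1}}\|Gr\| .
\]
By an inverse inequality, the field $\bw_h=\bv-Gr\in X_h$ satisfies
\begin{equation}\label{approx}
\|\bw-\bw_h\|_*\le Ch^m|\bw|_{H^{m+1}} .
\end{equation}

\emph{Step 3: the velocity.} For $\varphi\in H^1(\Omega)$ and piecewise $H^2$ fields $\bv$, integration by parts on the dual cells gives
\begin{equation}\label{grad}
|(\nabla\varphi,\bv)|\le C\bigl(\|\varphi\|+h\|\nabla\varphi\|\bigr)\|\bv\|_* .
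\end{equation}
Let $IP\in Q_h$ be the continuous Scott--Zhang interpolant of $P$ \cite{BS}, shifted to have mean zero. Then $\|P-IP\|+h\|\nabla(P-IP)\|\le CMh^p$. Since $g(IP,\bv)=(\nabla IP,\bv)$, the error $\be=\bu-\bu_h$ satisfies
\begin{equation}\label{err}
a_h(\be,\bv)+(\nabla(P-IP),\bv)=g(P_h-IP,\bv)\qquad\text{for all }\bv\in V_h .
\end{equation}
The right side vanishes for $\bv\in X_h$. Coercivity, \eqref{approx} and \eqref{grad} now give $\|\be\|_*\le CMh^p$.

For the $L^2$ estimate, let $(\bw,\varrho)$ solve the Stokes problem with right side $\be$, and take $\bw_h$ from \eqref{approx} with $m=1$. We have $(\nabla I\varrho,\be)=0$ and $(\nabla(P-IP),\bw)=0$. Using \eqref{err} with $\bv=\bw_h$,
\[
\|\be\|^2=a_h(\be,\bw-\bw_h)+(\nabla(P-IP),\bw-\bw_h)+(\nabla(\varrho-I\varrho),\be)\le CMh^{p+1}\|\be\| .
\]

\emph{Step 4: the pressure.} We adapt an argument of Verf\"urth \cite{Verfurth}. For $q\in Q_h$ of mean zero, let
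\[
\mathcal S(q)=\sup_{\bv\in V_h\setminus\{0\}}\frac{g(q,\bv)}{\|\bv\|_*}.
\]
The choice $\bv=Gq$ gives $h\|Gq\|\le C\mathcal S(q)$.

Choose $\bw\in H_0^1$ with $\nabla\cdot\bw=-\Pi q$ and $\|\nabla\bw\|\le C\|\Pi q\|$. Let $\bv$ consist of the means of $\bw$ over the dual cells, so that $\|\bv\|_*\le C\|\Pi q\|$. We have $g(q,\bw)=\|\Pi q\|^2$, and \eqref{key} applies to $\bw-\bv$. Therefore
\[
\|\Pi q\|\le C\bigl(\mathcal S(q)+h\|Gq\|\bigr)\le C\mathcal S(q).
\]
In case (b) we may take $\nabla\cdot\bw=-q$ instead. This gives the inf-sup condition $\|q\|\le C\mathcal S(q)$.

Finally, \eqref{err} and \eqref{grad} give $\mathcal S(P_h-IP)\le CMh^p$. Since $\|P-\Pi P\|\le CMh^p$, both pressure estimates follow from the triangle inequality.
\end{proof}

\section{Conclusions}\label{final}

On an unstructured mesh, the rigidity of small patches plays the role that the zeros of the symbol play on a Cartesian grid. Almost every sufficiently large patch is rigid, in every degree and every dimension $d\ge2$. For the two-dimensional method a single parallelogram is rigid, and in low degree convexity of the dual cells is enough. In these cases the conditioning forecast in \cite{source} holds on quasi-uniform meshes, and the pressure system is as easy to precondition as a linear finite element Laplacian. In two dimensions, control of the pressure on the dual edges gives optimal Stokes convergence in every degree under the hypotheses of Theorem~\ref{stokes}(a), with no pressure penalty.

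Three questions remain open. The first is whether \eqref{E} holds in every degree on every mesh satisfying \eqref{C}. The second is whether Lemma~\ref{cell} has a three-dimensional analogue, which would extend Theorem~\ref{stokes}(a) to tetrahedra. The third is how the constants depend on $p$, since our compactness arguments give no information on this.

\end{document}
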